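# A Zero–One Law for the Vulnerability of Nonlinear Control Systems to Stealthy Sensor Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study attacks on all sensors of a control system with continuous nonlinear dynamics, nondegenerate additive Gaussian noise, and a deterministic controller known to the attacker. Khazraei and Pajic gave a sufficient condition for unbounded damage at every stealthiness level $\epsilon>0$: an incrementally exponentially stable closed loop and an incrementally unstable plant. We obtain necessary and sufficient conditions, and we reach $\epsilon=0$.

For a loop in ergodic steady state and an attacker who observes the state, exactly one of two alternatives holds. Either one attack leaves the law of the received data unchanged and, almost surely, sends the state deviation to infinity along a deterministic sequence of times. Or, for every error tolerance, one detector catches all attacks that cause a sufficiently large deviation.

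We also show that a plant is vulnerable under every stabilizing controller if and only if it cannot be stabilized in open loop. For this result the attacker needs only the controller's pre-attack record, and neither steady state nor incremental stability is assumed. It covers all volume-preserving plants. For linear plants we treat any set of compromised sensors.

## I. Introduction

A controller that trusts its sensors can be used to damage its own plant. A designer therefore needs to know whether falsified measurements can cause large damage without being noticed by an intrusion detector (ID).

For linear time-invariant (LTI) systems with residual-based IDs, the answer depends on the unstable modes of the plant [4], [5]. Stealthiness against arbitrary IDs is studied in [6]. Attacks that exactly preserve the law of the Kalman innovations appear in [7], [8].

The closest work is that of Khazraei and Pajic [1]; see also [2], [3]. Their main result [1, Theorem 2] concerns an attacker who observes the state. It assumes an incrementally exponentially stable (IES) closed loop, an incrementally unstable (IU) plant, and Lipschitz sensor and controller maps. It states that, for every $\epsilon>0$, some attack causes arbitrarily large deviation while no ID beats a random guess by more than $\epsilon$. The condition is only sufficient, and the construction has no impact at $\epsilon=0$.

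Later work treats attack synthesis with a Kullback–Leibler penalty [9], replay detection under incremental stability [10], and covert actuator attacks on finite Markov decision processes [11]. We know of no necessary and sufficient condition in the nonlinear setting of [1].

### A. Paper Contribution and Organization

First, we prove a dichotomy for loops in ergodic steady state and attackers who observe the state (Theorem 1). Either one attack defeats all detectors, or one detector defeats all attacks. In particular, suppose that arbitrarily large deviations can be caused with a probability that exceeds the stealthiness level by a fixed margin. Then they can be caused with probability one at $\epsilon=0$ (Corollary 1).

Second, we strengthen [1, Theorem 2] directly. If one pair of plant states diverges under all inputs, an explicit randomized attack achieves $\epsilon=0$ (Theorem 2). The deviation diverges almost surely if the loop is IES, and in probability if the attack-free state is merely tight.

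Third, we identify the exact plant condition that replaces IU. A plant is vulnerable under every stabilizing controller if and only if it is not open-loop stabilizable (Theorem 3). The attack uses the controller's pre-attack record and never observes the state.

Several ingredients are borrowed. Showing the victim a statistically correct fictitious system is the idea behind replay and illusory attacks [12], [13], and the fake state $x^f$ comes from [1]. Lemma 1 uses the causal coupling of Beiglböck and Zona [14, Section 3], who give horizon-free bounds on causal total variation. We also use Nummelin splitting [15], the minimax approach to testing [16], [17], and the Metropolis step [18]. The main new step is the amplification argument in the proof of Theorem 1.

Sections II–IV set up the problem. Section V contains the results, Section VI gives case studies, and Section VII concludes.

*Notation.* $\mathbb B_R$ is the closed ball of radius $R$ about the origin, and $\mathrm{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$. All spaces are standard Borel, and Borel versions of conditional laws are fixed throughout.

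## II. Preliminaries

Consider a system $\xi_{t+1}=g(\xi_t,\omega_t)$. Write $\xi(t,\xi_0,\omega)$ for its solution under the input sequence $\omega$.

**Definition 1.** The system is *IES* if there are $\kappa>0$ and $\lambda\in(0,1)$ such that, for all $t,\xi_0,\xi_0',\omega$,
$$\|\xi(t,\xi_0,\omega)-\xi(t,\xi_0',\omega)\|\le\kappa\lambda^t\|\xi_0-\xi_0'\|.$$

**Definition 2.** A pair $(\xi_0,\xi_0')$ *diverges under* $\omega$ if $\|\xi(t,\xi_0,\omega)-\xi(t,\xi_0',\omega)\|\to\infty$. The system is *IU* if, for every $\xi_0$ and $\omega$, there are points $\xi_0'$ arbitrarily close to $\xi_0$ for which the pair diverges under $\omega$. It has a *divergent pair* if some one pair diverges under every $\omega$.

The attack of [1] fixes its initial offset before the noise is drawn. It therefore uses IU with $\xi_0'$ independent of $\omega$, and this reading implies a divergent pair. Theorem 2 covers that reading. Theorem 4 covers the literal one, under a moment condition.

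**Definition 3.** A random or deterministic sequence $(\xi_t)_{t\ge0}$ is *bounded on average* if
$$\lim_{R\to\infty}\limsup_{N\to\infty}\frac1N\sum_{t<N}\mathbb P(\|\xi_t\|>R)=0 .$$
It is *tight* if $\sup_t\mathbb P(\|\xi_t\|>R)\to0$ as $R\to\infty$.

We use the following case of Sion's theorem [16]. Let $\mathcal D$ and $\mathcal M$ be convex subsets of topological vector spaces, with $\mathcal D$ compact. If $J$ is affine and continuous in each variable separately, then $\min_{\mathcal D}\sup_{\mathcal M}J=\sup_{\mathcal M}\min_{\mathcal D}J$.

## III. System and Attack Model

*1) Plant.* The plant is
$$x_{t+1}=f(x_t,u_t)+w_t,\qquad y_t=h(x_t)+v_t,\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^p$, and continuous $f$ and $h$. The noises $w_t\sim\mathcal N(0,\mathbf R_w)$ and $v_t\sim\mathcal N(0,\mathbf R_v)$ have positive definite covariances. They are independent of each other, of $x_t$, and of all earlier signals. We write $\varphi$ for the density of $w_t$. Definition 2 is applied to (1) with input $(u,w)$.

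*2) Control Unit.* The controller receives $y^c_t$ and computes
$$z_t=f_c(z_{t-1},y_t^c),\qquad u_t=h_c(z_t,y^c_t),\tag{2}$$
where $z_t$ is finite-dimensional and $f_c,h_c$ are continuous. Its *record* is $\mathcal Y_t=(z_s,y^c_s)_{s\le t}$. In *nominal* (attack-free) operation, $y^c=y$. The closed loop then has the form $X_{t+1}=F(X_t,W_t)$, with $X_t=(x_t,z_t)$ and $W_t=(w_t,v_t,v_{t+1})$.

The system has run since time $-T$, where $T$ is finite as in [1] or infinite as in [3]. The controller is *stabilizing* if the nominal sequence $(x_t,u_t)_{t\ge0}$ is bounded on average. The loop is in *ergodic steady state* if $T=\infty$ and the nominal process $(x_t,y_t,z_t)_{t\in\mathbb Z}$ is stationary and ergodic.

**Remark 1.** Every IES loop with $\mathbb E\|F(0,W_0)\|<\infty$ has an ergodic steady state. Indeed, the solutions started from $0$ at times $s-1$ and $s$ differ at time $t$ by at most $\kappa\lambda^{t-s}\|F(0,W_{s-1})\|$. As $s\to-\infty$, they therefore converge to a time-invariant function of the i.i.d. noise. Every other solution approaches this one and is thus tight.

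*3) Attack Model.* From $t=0$ on, the attacker replaces the true output $y^a_t$ by $y_t^{c,a}=y^a_t+a_t$. The superscript $a$ marks the attacked run, which has the same past and the same noise as the nominal run. Except in Section V-C, all sensors are compromised. The attacker knows (1), (2) and the nominal law, and may use private randomness.

- **Attack model I** (system $\Sigma_{\rm I}$). At time $t$, the attacker knows the pre-attack history and $(x^a_s,y^a_s)_{0\le s\le t}$.
- **Attack model II** (system $\Sigma_{\rm II}$). The attacker knows $\mathcal Y_{-1}$ and observes nothing afterwards.

Model II differs from the second model of [1]. It needs no state estimate, but it needs the pre-attack record. Every model II attack is also a model I attack.

*4) Intrusion Detector.* An ID is a sequence of measurable maps $D_t(\mathcal Y_t)\in[0,1]$, giving the probability of an alarm at time $t$. Let $\mathbf P_t$ and $\mathbf Q_t$ be the laws of $\mathcal Y_t$ without and with the attack. The false alarm and true detection probabilities are $p_t^{FA}=\mathbb E_{\mathbf P}D_t$ and $p_t^{TD}=\mathbb E_{\mathbf Q}D_t$.

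## IV. Formalizing Stealthiness and Attack Objectives

**Definition 4** ([1]). An attack is *$\epsilon$-stealthy* if $p_t^{TD}-p_t^{FA}\le\epsilon$ for all IDs and all $t$. Equivalently, $\mathrm{TV}(\mathbf P_t,\mathbf Q_t)\le\epsilon$ for all $t$. It is *strictly stealthy* if this holds with $\epsilon=0$.

Any attack can be corrected online into a strictly stealthy one. The coupling is that of [14], and we prove the estimate in the form we need. For $\beta\in[0,1]$, put
$$\psi(\beta)=\int_0^\beta\frac{\beta-r}{1-r}\,dr=\beta+(1-\beta)\log(1-\beta).$$
Then $\psi$ is increasing, $\psi(\beta)\ge\beta^2/2$, and $\psi(\beta)\to1$ as $\beta\to1$.

**Lemma 1.** For every attack $\mathsf A$ on $\Sigma_{\rm I}$, there is a strictly stealthy attack $\mathsf A'$ with the following property. For $t\ge0$ and an event $E$ in the run of $\mathsf A$, let
$$\beta=\inf_{D}\Big\{\mathbb E_{\mathbf P}D+\mathbb E\big[1_E\,(1-D(\mathcal Y^a_t))\big]\Big\},\tag{3}$$
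where $D$ ranges over measurable $[0,1]$-valued functions. Then
$$\mathbb P(E,\ \mathsf A'\text{ and }\mathsf A\text{ send the same data up to time }t)\ge\psi(\beta).$$
In particular, they agree up to time $t$ with probability at least $\psi(1-\mathrm{TV}(\mathbf P_t,\mathbf Q_t))$.

*Proof.* Let $L_s$ be the $\mathbf Q_s$-density of the absolutely continuous part of $\mathbf P_s$. Set $L_s=\infty$ on a $\mathbf Q_s$-null set carrying the singular part. Put $M_s=\min\{1,L_0,\dots,L_s\}$ and $\nu_s=\mathbf P_s-M_s\mathbf Q_s$. The measure $\nu_s$ is nonnegative.

The attack $\mathsf A'$ draws $U$ uniformly from $[0,1]$. At time $s$, it sends the value proposed by $\mathsf A$ as long as $U<M_s$, with $M_s$ evaluated at that proposal. From the first failure on, it draws the value at time $s$ from the conditional law of $\nu_s$ given the record up to $s-1$.

Suppose inductively that the record at time $s-1$ has law $\mathbf P_{s-1}$. Runs that still copy $\mathsf A$ at time $s$ contribute $M_s\mathbf Q_s$ to the law of $\mathcal Y_s$. On the remaining runs, the law of $\mathcal Y_{s-1}$ is therefore the marginal of $\nu_s$, so these runs contribute $\nu_s$. The total is $\mathbf P_s$, and $\mathsf A'$ is strictly stealthy.

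For $r<1$, let $m_r=\mathbb P(E,\ M_t>r)$ in the run of $\mathsf A$. Splitting by the first $s$ with $L_s\le r$ gives
$$\mathbf P_t(M_t\le r)\le r\,\mathbf Q_t(M_t\le r)\le r(1-m_r).$$
Taking $D=1_{\{M_t\le r\}}$ in (3) yields $\beta\le r(1-m_r)+m_r$, that is, $m_r\ge(\beta-r)/(1-r)$. The probability in question is at least $\int_0^1m_r\,dr\ge\psi(\beta)$. When $E$ is the sure event, $\beta=1-\mathrm{TV}(\mathbf P_t,\mathbf Q_t)$. ∎

*Formalizing the Attack Goal.* As in [1], impact is measured by the deviation
$$d_t=\|x^a_t-x_t\|.$$

**Definition 5.** The system is *strictly attackable* if there are a strictly stealthy attack and deterministic times $t_1<t_2<\cdots$ such that $d_{t_k}\to\infty$ almost surely.

Such an attack is almost surely $(0,\alpha)$-successful in the sense of [1], for all $\alpha$ at once. The times are required to be deterministic so that rare noise excursions do not count as success.

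**Definition 6.** The system is *securable* if, for every $\delta>0$, there are $\alpha<\infty$ and an ID such that, for every $t\ge0$ and every attack, stealthy or not,
$$p_t^{FA}+\mathbb P(d_t>\alpha\text{ and there is no alarm at time }t)\le\delta .$$

In a securable system, every $\epsilon$-stealthy attack satisfies
$$\sup_t\mathbb P(d_t>\alpha)\le\epsilon+\delta.\tag{4}$$
Hence no system is both securable and strictly attackable.

## V. Vulnerability Analysis of Nonlinear Systems to Stealthy Attacks

### A. Vulnerability Analysis of Nonlinear Systems $\Sigma_{\rm I}$

Our main result is that nothing lies between Definitions 5 and 6.

**Theorem 1.** If the loop is in ergodic steady state, then $\Sigma_{\rm I}$ is either strictly attackable or securable.

*Proof.* Define
$$c(\alpha)=\sup\big\{\mathbb P(\|x^a_t\|>\alpha):\ t\ge0,\ \text{the attack is strictly stealthy}\big\},\qquad c=\inf_\alpha c(\alpha).$$
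We show that $c\in\{0,1\}$, that $c=1$ implies strict attackability, and that $c=0$ implies securability.

The following lemma is proved in the Appendix. It lets the attacker start afresh within a fixed time, wherever an earlier attempt has left the plant.

**Lemma 2.** Assume ergodic steady state. For $\alpha>0$ and $\eta\in(0,\frac12)$, there is an integer $\ell$ with the following property. Let $\mathsf A$ be strictly stealthy, let $j\ge0$, and let $G$ be an event known to the attacker at time $j$. Then there are a time $t\in(j,j+\ell]$ and an attack $\tilde{\mathsf A}$, which agrees with $\mathsf A$ up to time $j$ and at all times outside $G$, whose state $\tilde x$ and record $\tilde{\mathcal Y}$ satisfy:

(a) $\mathbb P(G,\ \|\tilde x_t\|>\alpha)\ge c(\alpha)\,\mathbb P(G)-4\eta$;

(b) $\big|\mathbb E[1_GD(\tilde{\mathcal Y}_{j+\ell})]-\mathbb E[1_G\,\mathbb E_{\mathbf P}(D\mid\mathcal Y_j)]\big|\le\eta$ for every measurable $[0,1]$-valued function $D$ of the record at time $j+\ell$.

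**Step 1: $c\in\{0,1\}$.** Suppose $c>0$. Fix $\alpha$ and $\eta$, take $\ell$ from Lemma 2, and fix an integer $K\ge4/\eta^2$.

We first find an attack that keeps the state large for a long time. Choose $R\ge\alpha$ so that, nominally,
$$\mathbb P(\|x_0\|>R)+K\ell\,\big(\mathbb P(\|u_0\|>R)+\mathbb P(\|w_0\|>R)\big)\le c/4.\tag{5}$$
By continuity, there is $\alpha'$ such that any trajectory starting in $\mathbb B_R$, with inputs and noises in $\mathbb B_R$, stays in $\mathbb B_{\alpha'}$ for $K\ell$ steps. Choose a strictly stealthy $\mathsf A$ and a time $t'$ with $\mathbb P(\|x^a_{t'}\|>\alpha')\ge3c/4$.

The inputs under $\mathsf A$ have their nominal law. Hence (5) forces $j_0:=t'-K\ell\ge0$. It also shows that, with probability at least $c/2$, the state is outside $\mathbb B_R$ throughout $[j_0,t']$. With $j_k=j_0+k\ell$, the events
$$E_k=\{\|x^a_s\|>\alpha\ \text{ for all } j_0\le s\le j_k\},\qquad 0\le k\le K,$$
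are therefore decreasing and have probability at least $c/2$.

We want to restart the attack on $E_k^c$. This could be detectable, because the future data sent by $\mathsf A$ may be correlated with $E_k$. We therefore look for a window in which that correlation is small. Put
$$Z_k=\mathbb P(E_k\mid\mathcal Y^a_{j_k}),\qquad Z'_k=\mathbb P(E_k\mid\mathcal Y^a_{j_{k+1}}),\qquad \Delta_k=\mathbb P(E_k\setminus E_{k+1}).$$
Then $Z_k=\mathbb E(Z_k'\mid\mathcal Y^a_{j_k})$, $\ 0\le Z_{k+1}\le Z'_k\le1$, and $\mathbb E(Z_k'-Z_{k+1})=\Delta_k$. Consequently,
$$\mathbb E(Z'_k-Z_k)^2=\mathbb E (Z_k')^2-\mathbb EZ_k^2\le\mathbb EZ_{k+1}^2-\mathbb EZ_k^2+2\Delta_k .$$
Since $\sum_k\Delta_k\le1$, summing gives $\sum_{k<K}\big(\mathbb E(Z'_k-Z_k)^2+\Delta_k\big)\le4$. So some $k<K$ satisfies
$$\mathbb E|Z'_k-Z_k|\le\eta,\qquad\Delta_k\le\eta.\tag{6}$$

Apply Lemma 2 with $j=j_k$ and $G=E_k^c$. By (b), for every $D$, the expectation $\mathbb ED(\tilde{\mathcal Y}_{j_{k+1}})$ is within $\eta$ of
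$$\mathbb E_{\mathbf P}[Z'_kD]+\mathbb E_{\mathbf P}[(1-Z_k)D].$$
By (6), this is within $\eta$ of $\mathbb E_{\mathbf P}D$. Thus the record of $\tilde{\mathsf A}$ at time $j_{k+1}$ is within $2\eta$ of nominal in total variation. By (a) and (6),
$$\mathbb P(\|\tilde x_t\|>\alpha)\ \ge\ \mathbb P(E_{k+1})+c\,\mathbb P(E_k^c)-4\eta\ \ge\ c+\tfrac12c(1-c)-5\eta .$$
Lemma 1 makes $\tilde{\mathsf A}$ strictly stealthy at a loss of at most $1-\psi(1-2\eta)$ in this probability. Letting $\eta\to0$ gives $c(\alpha)\ge c+\frac12c(1-c)$ for every $\alpha$. Taking the infimum over $\alpha$ gives $c=1$.

**Step 2: if $c=1$, the system is strictly attackable.** Let $\mathsf A_0$ be the null attack and $t_0=0$. Given a strictly stealthy $\mathsf A_k$ and a time $t_k$, choose $\alpha$ with $\mathbb P(\|x_0\|>\alpha-k)\le2^{-k}$. Apply Lemma 2 with $j=t_k$, with $G$ the sure event, and with $\eta$ small. Then apply Lemma 1.

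We obtain a strictly stealthy $\mathsf A_{k+1}$ and a time $t_{k+1}>t_k$ with $\mathbb P(\|x^a_{t_{k+1}}\|\le\alpha)\le2^{-k}$. By stationarity of $x_t$, it follows that $\mathbb P(d_{t_{k+1}}\le k)\le2^{1-k}$. By the last assertion of Lemma 1, $\mathsf A_{k+1}$ almost surely agrees with $\mathsf A_k$ up to time $t_k$.

The attacks $\mathsf A_k$ therefore define a single strictly stealthy attack. Under it, $d_{t_k}\to\infty$ almost surely by the Borel–Cantelli lemma.

**Step 3: if $c=0$, the system is securable.** Given $\delta$, choose $R$ with $c(R)\le\delta^2/8$ and $\mathbb P(\|x_0\|>R)\le\delta/2$. Fix $t$. For any attack $\mathsf A$, let $E_{\mathsf A}=\{\|x^a_t\|>R\}$. By Lemma 1, the number (3) for this event satisfies $\beta^2/2\le c(R)$, so $\beta\le\delta/2$.

First consider attacks with $\mathbf Q_t\ll\mathbf P_t$. Let $q_{\mathsf A}\in L^1(\mathbf P_t)$ be the density of $\mathbb P(E_{\mathsf A},\ \mathcal Y^a_t\in\cdot)$. These densities form a convex set, since the attacker can choose between attacks at random. The set $\{0\le D\le1\}\subset L^\infty(\mathbf P_t)$ is convex and weak-\* compact. Sion's theorem gives one $D$, which we take Borel and $[0,1]$-valued, such that
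$$\mathbb E_{\mathbf P}\big[D+(1-D)q_{\mathsf A}\big]\le\delta/2\quad\text{for all such }\mathsf A.\tag{7}$$

To handle the remaining attacks, we modify $D$ on a null set. Identify $\mathcal Y_t$ with $(\mathcal Y_{-1},Y)$, where $Y=(y^c_0,\dots,y^c_t)$. Nominally, $Y$ has an everywhere positive density given $\mathcal Y_{-1}$. Let $\zeta$ be independent and uniform on the unit ball of $\mathbb R^{p(t+1)}$, and put
$$D_t(\mathcal Y_{-1},Y)=\limsup_{k\to\infty}\ \mathbb E_\zeta\, D(\mathcal Y_{-1},Y+\zeta/k).$$
By Lebesgue's differentiation theorem, $D_t=D$ $\mathbf P_t$-almost everywhere.

Now let $\mathsf A$ be arbitrary, and let $Y$ be the data it sends. Let $\mathsf A^{k}$ send $Y+\zeta/k$ instead. This is a model I attack: the observed states and outputs reveal the past noise, so the attacker can simulate the run of $\mathsf A$ causally.

The record of $\mathsf A^k$ is absolutely continuous with respect to $\mathbf P_t$. By continuity, its state at time $t$ converges to that of $\mathsf A$, so $\mathbb P(E_{\mathsf A}\setminus E_{\mathsf A^k})\to0$. Fatou's lemma and (7) give
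$$\mathbb E\big[1_{E_{\mathsf A}}(1-D_t)\big]\le\liminf_k\mathbb E\big[1_{E_{\mathsf A^k}}\big(1-D(\mathcal Y_{-1},Y+\zeta/k)\big)\big]\le\delta/2-\mathbb E_{\mathbf P}D_t .$$
Finally, $d_t>2R$ implies that $E_{\mathsf A}$ occurs or $\|x_t\|>R$. Thus $(D_t)$ satisfies Definition 6 with $\alpha=2R$, which does not depend on $t$. ∎

**Corollary 1.** In ergodic steady state, $\Sigma_{\rm I}$ is strictly attackable if and only if there is $\gamma>0$ with the following property. For every $\alpha$, there are $\epsilon\ge0$, an $\epsilon$-stealthy attack and a time $t$ such that
$$\mathbb P(d_t>\alpha)\ge\epsilon+\gamma .$$

*Proof.* Necessity is clear. Conversely, the property contradicts (4) for $\delta<\gamma$. The system is then not securable, and Theorem 1 applies. ∎

The threshold $\epsilon$ is the trivial one. Launching an arbitrary attack with probability $\epsilon$, and doing nothing otherwise, is always $\epsilon$-stealthy (cf. [11]). Corollary 1 says that any uniform gain over this threshold can be amplified to certain success with no detectability.

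Under the instability used in [1], an explicit attack is available, and steady state is not needed.

**Theorem 2.** Suppose that the plant has a divergent pair. Then there is a model I attack, using only $f$, $h$, $\mathbf R_w$ and the observed states and inputs, that is strictly stealthy for every controller. Under this attack:

(a) $d_t\to\infty$ almost surely if the closed loop is IES;

(b) $d_t\to\infty$ in probability if the nominal sequence $(x_t)$ is tight.

*Proof.* Let $(\xi,\xi')$ be a divergent pair, and put $s=f(\xi',0)-f(\xi,0)$. The input $u=0$, $w=x-f(\xi,0)$ maps this pair to $(x,x+s)$. Hence $(x,x\pm s)$ is a divergent pair for every $x$.

At time $t+1$, the attacker recovers $w_t=x^a_{t+1}-f(x^a_t,u^a_t)$. It proposes $w^*=w_t\pm s$ with a fair random sign and accepts with probability $\min\{1,\varphi(w^*)/\varphi(w_t)\}$. It sets $w'_t=w^*$ on acceptance and $w_t'=w_t$ otherwise. After the first acceptance, it always sets $w'_t=w_t$. The injected signal is
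$$x^f_0=x_0,\qquad x^f_{t+1}=f(x^f_t,u^a_t)+w'_t,\qquad a_t=h(x^f_t)-h(x^a_t).\tag{8}$$

The probability flow from $w$ to $w+s$ has density $\frac12\min\{\varphi(w),\varphi(w+s)\}$, and so does the reverse flow. Hence $w'_t$ has density $\varphi$ given the past. So $(w'_t)$ is i.i.d. and independent of $v$ and of the pre-attack history. Since $y^{c,a}_t=h(x^f_t)+v_t$, the process $(x^f,y^{c,a},z^a)$ has exactly the nominal law. The attack is therefore strictly stealthy.

Each proposal is accepted with the same positive probability, so one is almost surely accepted. At that time $x^f-x^a=\pm s$. From then on the two states are driven by the same input $(u^a,w)$, so $\|x^a_t-x^f_t\|\to\infty$ almost surely.

In case (a), the fake and nominal loops have the same noise after the acceptance, so $x_t^f-x_t\to0$. In case (b), both $(x^f_t)$ and $(x_t)$ are tight. The claims follow. ∎

Part (a) is [1, Theorem 2] with $\epsilon=0$, with one divergent pair in place of IU, and with no Lipschitz assumptions. The only additional resources are randomization and knowledge of $\mathbf R_w$.

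### B. Vulnerability Analysis of Nonlinear Systems $\Sigma_{\rm II}$

The *simulation attack* draws $x^f_0$ from the nominal conditional law of $x_0$ given $\mathcal Y_{-1}$. With fresh copies $w',v'$ of the noise, it then generates
$$x^f_{t+1}=f(x^f_t,u^a_t)+w'_t,\qquad y^{c,a}_t=h(x^f_t)+v'_t,\tag{9}$$
computing $u^a_t$ from (2). The record has the nominal law by construction, so (9) is a strictly stealthy model II attack. It remains to determine its impact.

Call the plant *open-loop stabilizable* if some deterministic input sequence makes $(x_t,u_t)$ bounded on average for every law of $x_0$.

**Theorem 3.** The following are equivalent.

(i) The plant is not open-loop stabilizable.

(ii) For every stabilizing controller, the attack (9) satisfies
$$\lim_{N\to\infty}\frac1N\sum_{t<N}\mathbb P(d_t\le\alpha)=0\quad\text{for all }\alpha.$$

(iii) For every stabilizing controller, $\Sigma_{\rm II}$ is strictly attackable.

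(iv) For every stabilizing controller, $\Sigma_{\rm I}$ is strictly attackable.

The proof rests on a lemma which shows that open-loop control cannot succeed only partially.

**Lemma 3.** Let $u$ be a random input that is bounded on average, with $(x_0,u)$ independent of $(w_t)_{t\ge0}$. Suppose that, for some $R_0$,
$$\limsup_N\frac1N\sum_{t<N}\mathbb P(\|x_t\|\le R_0)>0.$$
Then there is a deterministic input $\bar u$ such that, from every initial state, almost every realization of $(x_t,\bar u_t)$ is bounded on average. In particular, the plant is open-loop stabilizable.

*Proof.* We use Krylov–Bogolyubov averaging, with the state in the one-point compactification $\mathbb R^n\cup\{\infty\}$. Let $\tau$ be independent and uniform on $\{0,\dots,N-1\}$. The laws of $(x_{\tau+k},u_{\tau+k},w_{\tau+k})_{k\ge0}$ are tight in the product topology. Along a subsequence attaining the limsup, they converge to the law of a stationary process $(\hat x,\hat u,\hat w)$. This process has three properties.

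- $\mathbb P(\hat x_0\in\mathbb B_{R_0})>0$, because the ball is closed.
- $\hat w$ is i.i.d. with density $\varphi$ and independent of $(\hat x_0,\hat u)$, because this holds for each $N$.
- Almost surely, $\hat x_k=\infty$ or $\hat x_{k+1}=f(\hat x_k,\hat u_k)+\hat w_k$, because this condition defines a closed set.

The event $I=\{\hat x_0\ne\infty\}$ implies $\{\hat x_1\neq\infty\}$ and has the same probability. Thus $I$ is shift invariant up to a null set.

By Birkhoff's theorem, the frequency of times $k$ with $\|(\hat x_k,\hat u_k)\|>R$ converges to the conditional probability of that event given the invariant $\sigma$-field. As $R\to\infty$, this decreases to $1_{I^c}$. So almost every realization in $I$ is bounded on average.

By Fubini's theorem, there is a deterministic pair $(\xi,\bar u)$ such that, from $x_0=\xi$, almost every realization of $(x_t,\bar u_t)$ is bounded on average. Changing $x_0$ replaces the law of $x_1$ by an equivalent Gaussian law. The law of $(x_t)_{t\ge1}$ therefore keeps its null sets, and the conclusion holds from every initial state. The last assertion follows from the reverse Fatou lemma and dominated convergence. ∎

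*Proof of Theorem 3.* (i)⇒(ii). Under (9), the input $u^a$ has the nominal law, so it is bounded on average. Also, $(x_0,u^a)$ is independent of $(w_t)_{t\ge0}$. By Lemma 3, $\frac1N\sum_{t<N}\mathbb P(\|x^a_t\|\le R)\to0$ for every $R$. Now average the inequality
$$\mathbb P(d_t\le\alpha)\le\mathbb P(\|x^a_t\|\le\alpha+R)+\mathbb P(\|x_t\|>R)$$
over $t<N$, and let $N\to\infty$ and then $R\to\infty$.

(ii)⇒(iii). Choose increasing times $t_k$ with $\mathbb P(d_{t_k}\le k)\le2^{-k}$, and apply the Borel–Cantelli lemma.

(iii)⇒(iv). Every model II attack is a model I attack.

(iv)⇒(i). A stabilizing open-loop input can be realized in the form (2), with $z_t$ a counter and $h_c$ an interpolation of the input. This controller ignores the sensors, so $d_t\equiv0$ under every attack. ∎

**Corollary 2.** Each of the following conditions implies (i)–(iv).

(a) For every deterministic input $u$, some pair of initial states diverges under $(u,w)$ with positive probability. This holds if the plant has a divergent pair.

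(b) The plant does not contract volume: $\mathrm{vol}\{x:f(x,u)\in E\}\le\mathrm{vol}(E)$ for all $u$ and all Borel sets $E$.

*Proof.* (a) Suppose the plant is open-loop stabilizable. Then Lemma 3 applies and gives $\bar u$. For any two initial states, almost surely each trajectory spends more than two thirds of its time in a large ball. They are then in that ball simultaneously infinitely often, so they do not diverge.

(b) We use Nash's Fourier splitting [19]. Fix a deterministic input. For $t\ge1$, let $p_t\in L^2$ be the density of $x_t$. The hypothesis gives $\|g(f(\cdot,u))\|_2\le\|g\|_2$ for all $g\in L^2$. By duality, $f(x_t,u_t)$ has a density $q_t$ with $\|q_t\|_2\le\|p_t\|_2$.

Normalize the Fourier transform to be unitary with $|\hat q_t|\le1$. For $r>0$, let $\theta=\sup_{\|\omega\|\ge r}|\hat\varphi(\omega)|^2<1$. Then
$$\|p_{t+1}\|_2^2=\int|\hat q_t|^2|\hat\varphi|^2\le\theta\|p_t\|_2^2+(1-\theta)\,\mathrm{vol}(\mathbb B_r).$$
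Hence $\limsup_t\|p_t\|_2^2\le\mathrm{vol}(\mathbb B_r)$ for every $r>0$, so $\|p_t\|_2\to0$. By the Cauchy–Schwarz inequality, $\mathbb P(x_t\in\mathbb B_R)\to0$ for every $R$. ∎

We next treat the literal IU condition, in which the diverging initial state may depend on the future noise.

**Theorem 4.** Suppose that the closed loop is IES with $\mathbb E\|F(0,W_0)\|<\infty$, and that the plant is IU. Then the strictly stealthy attack (9) gives $\sup_td_t=\infty$ almost surely.

*Proof.* The process $S_t=(x^a_t,x_t,z_{t-1},x^f_t,z^a_{t-1})$ is a Markov chain, driven through a continuous map by the i.i.d. noise $(w_t,v_t,w'_t,v'_t)$. Fix $\alpha$. Let $\rho(S)$ be the probability, starting from $S$, that $d_t>\alpha$ for some $t$. By Fatou's lemma, $\rho$ is lower semicontinuous.

We claim that $\rho>0$ everywhere. Fix any noise sequence and change only $w_0$. The input $u^a$ is unaffected. By IES, the sequence $(x_t)$ changes by a bounded amount. By IU, the change in $w_0$ can be chosen so that $(x^a_t)$ changes by an unbounded amount. Hence $d_t>\alpha$ at some finite time for one of the two noise sequences. Continuity and the full support of the noise prove the claim.

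Thus $\rho$ is bounded away from zero on compact sets. On the event $\{\sup_td_t\le\alpha\}$, Lévy's zero–one law gives $\rho(S_t)\to0$ almost surely, and so $\|S_t\|\to\infty$. Since $d_t\le\alpha$ there, $\|(x_t,z_{t-1},x^f_t,z^a_{t-1})\|\to\infty$. This sequence is tight by Remark 1, so the event has probability zero. ∎

### C. Vulnerability Analysis of LTI Systems

Let $f(x,u)=Ax+Bu$ and $h(x)=Cx$. The controller may be nonlinear. Suppose now that $a_t$ must vanish outside a set $\mathcal K$ of sensors. Let $C_0$ consist of the rows of $C$ outside $\mathcal K$, with $C_0=0$ if there are none. The dichotomy is then decided by a detectability condition of the kind known for residual-based IDs [4], [5].

**Theorem 5.** Suppose that the nominal sequence $(x_t)$ is tight, and consider model I attacks on $\mathcal K$. If $(A,C_0)$ is not detectable, some strictly stealthy attack gives $d_t\to\infty$ in probability. If $(A,C_0)$ is detectable, the system is securable.

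*Proof.* In the first case, the restriction of $A$ to the unobservable subspace $\mathcal U$ has an eigenvalue of modulus at least one. Let $\Pi$ be the $\mathbf R_w^{-1}$-orthogonal projection onto $\mathcal U$. Then $\Pi w_t$ and $(I-\Pi)w_t$ are independent. Use (8) with $w'_t=(I-\Pi)w_t+\Pi w''_t$, where $w''$ is a fresh copy of $w$. As in Theorem 2, this attack is strictly stealthy.

The offset $s_t=x^a_t-x^f_t$ satisfies $s_0=0$ and $s_{t+1}=As_t+\Pi(w_t-w''_t)$. It stays in $\mathcal U$, so $a_t=-Cs_t$ vanishes outside $\mathcal K$. It is a centered Gaussian vector, and the trace of its covariance is at least a positive constant times $\sum_{k<t}\|A^k|_{\mathcal U}\|^2\ge t$. Hence $\|s_t\|\to\infty$ in probability. Since $(x^f_t)$ and $(x_t)$ are tight, $d_t\to\infty$ in probability.

In the second case, choose $L$ with $A-LC_0$ Schur stable. Let $y^0_t$ denote the uncompromised outputs, and run the observer
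$$\hat x_{t+1}=(A-LC_0)\hat x_t+Bu_t+Ly^0_t,\qquad \hat x_0=0.$$
Its error is tight and is the same in the nominal and attacked runs. So the nominal $(\hat x_t)$ is tight, and $d_t=\|\hat x^a_t-\hat x_t\|$. Choose $R$ with $\sup_t\mathbb P(\|\hat x_t\|>R)\le\delta/2$. The ID that raises an alarm when the estimate leaves $\mathbb B_R$ satisfies Definition 6 with $\alpha=2R$. ∎

## VI. Case Studies

### A. Frictionless Pendulum

The semi-implicit Euler model of an inverted pendulum, with angle $x^{(1)}\in\mathbb R$, velocity $x^{(2)}$ and step $T_s$, is
$$f(x,u)=\big(x^{(1)}+T_s\omega,\ \omega\big),\qquad \omega=x^{(2)}+T_s(\sin x^{(1)}+u).$$
For each $u$, this map is a composition of two shears, so it preserves area. By Corollary 2(b), the system is strictly attackable under every stabilizing controller, without observation of the state. The same holds for the integrator $f(x,u)=x+u$, which is not IU.

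### B. A Vulnerable Loop Around a Stable Plant

Let $b>0$, let all noise components be independent standard Gaussians, and consider
$$x^{(1)}_{t+1}=w^{(1)}_t,\qquad x^{(2)}_{t+1}=e^{-b-x^{(1)}_tu_t}x^{(2)}_t+w^{(2)}_t,\qquad y_t=x^{(1)}_t+v_t,\qquad u_t=y^c_t .$$
For $u\equiv0$ the plant is a linear contraction. It is thus open-loop stabilizable and not IU, so neither [1] nor Theorems 2–4 give an attack.

The nominal exponents $-b-x_t^{(1)}u_t$ are i.i.d. with mean $-b-1<0$, so the loop has an ergodic steady state. Under the simulation attack they are i.i.d. with mean $-b<0$, so the state stays tight and that attack fails. Nevertheless, in steady state, $\Sigma_{\rm I}$ is strictly attackable for $b<\sqrt2$ and securable for $b>\sqrt2$.

For $b<\sqrt2$, send $y^{c,a}_t=-\sqrt2\,x^{(1)}_t$. These values are i.i.d. $\mathcal N(0,2)$ and independent of $\mathcal Y_{-1}$, exactly as the nominal outputs are. Given $x_0$ and $w^{(1)}$, the attacked state $x^{(2)}_t$ is Gaussian with standard deviation at least
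$$\exp\sum_{i=1}^{t-1}\big(\sqrt2\,(x^{(1)}_i)^2-b\big),$$
which tends to infinity almost surely. Hence $c=1$ in the proof of Theorem 1.

For $b>\sqrt2$, put $\gamma=(b-\sqrt2)/3$ and use
$$-x^{(1)}u\le\frac{(x^{(1)})^2}{\sqrt2}+\frac{u^2}{2\sqrt2}.$$
Under any strictly stealthy attack, each term on the right, taken separately, is i.i.d. in time with a fixed law and mean $1/\sqrt2$. So for $k\le t$,
$$\sum_{i=t-k}^{t-1}\big(-b-x^{(1)}_iu_i\big)\le-\gamma k+V_t+V_t',$$
where $V_t$ and $V'_t$ are each stochastically dominated by the maximum of a fixed random walk with drift $-\gamma$. It follows that
$$|x^{(2)}_t|\le e^{V_t+V'_t}\Big(|x^{(2)}_0|+\sum_{k<t}e^{-\gamma k}|w^{(2)}_{t-1-k}|\Big).$$
This bound is tight, uniformly over times and strictly stealthy attacks. Hence $c=0$.

## VII. Conclusion

For the Gaussian model considered here, in ergodic steady state, vulnerability to a state-observing attacker who controls all sensors obeys a zero–one law. Either one strictly stealthy attack succeeds almost surely, or a detector bounds the undetected impact of every attack. The plants that are vulnerable under every stabilizing controller are exactly those that are not open-loop stabilizable.

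The detector in Theorem 1 comes from a minimax argument and is not explicit, and its error bound is per time step. We have not established the dichotomy for attackers who cannot observe the state, for nonlinear plants with protected sensors, or for controllers with secret randomization.

## Appendix

**Proof of Lemma 2.**

*Constants.* Choose a strictly stealthy attack $\mathsf B$ and a time $\tau$ such that, under $\mathsf B$,
$$\bar g:=\mathbb P(\|x^a_\tau\|>\alpha)\ge c(\alpha)-\eta.$$
Let $g(\mathcal Y_{-1})$ be the conditional probability of this event given $\mathcal Y_{-1}$. By stationarity, $\mathsf B$ can be launched on a nominal system at any time $r$. It remains strictly stealthy, and it succeeds at time $r+\tau$ with conditional probability $g(\mathcal Y_{r-1})$.

Let $\pi_s$ be the nominal conditional density of $x_{s+1}$ given $\mathcal Y_s$. It is a mixture of translates of $\varphi$, so $\pi_s\le\varphi(0)$. Call $\mathcal Y_s$ *regular* if $\|u_s\|\le R$ and $\pi_s(\mathbb B_R)\ge1-\eta$. By stationarity, we can fix $R$ so that, for every $s$, the nominal record is regular with probability at least $1-\eta$. Let $\pi^R_s$ be $\pi_s$ conditioned on $\mathbb B_R$.

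Call the time $s$ *open* if the record at time $s$ is regular and $\|x^a_s\|\le\alpha$. At open times, $f(x^a_s,u^a_s)$ lies in a fixed compact set and $\pi_s^R\le2\varphi(0)1_{\mathbb B_R}$. Hence there is $\theta\in(0,1)$, independent of $\mathsf A$, $j$ and $G$, such that
$$\varphi\big(x-f(x^a_s,u^a_s)\big)\ge\theta\,\pi^R_s(x)\quad\text{for all }x\text{ and all open }s.\tag{10}$$

*Continuations.* We define a continuation $\mathsf C_\infty$ of $\mathsf A$ after time $j$, together with a regeneration time $\sigma\in\{j,j+1,\dots,\infty\}$. For $s=j,j+1,\dots$, until $\sigma$ is declared, the attacker does the following.

1. It observes $x^a_{s+1}$. If $s$ is open, it declares $\sigma=s$ with probability
$$\frac{\theta\,\pi^R_s(x^a_{s+1})}{\varphi\big(x^a_{s+1}-f(x^a_s,u^a_s)\big)},$$
which is at most one by (10).
2. If $\sigma$ is not declared, it draws $y^{c,a}_{s+1}$ from the nominal conditional law given the current record, using fresh randomness.
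3. If $\sigma=s$, it draws a fictitious past $(x^f_i)_{i\le s}$ from the nominal conditional law given the record at time $s$ and $x_{s+1}=x^a_{s+1}$. It forwards the true measurements from time $s+1$ on.

For $r>j$, the continuation $\mathsf C_r$ is the same, with one exception. If $\sigma<r$, it launches $\mathsf B$ at time $r$. As pre-attack history, $\mathsf B$ is given the record, the fictitious past, and the true states after time $\sigma$.

*An idealized experiment.* Given the run up to an open time $s\le\sigma$, the event $\sigma=s$ has probability exactly $\theta$. Given also this event, $x^a_{s+1}$ has density $\pi^R_s$.

Consider the idealized experiment in which $x^a_{\sigma+1}$ is drawn from $\pi_\sigma$ instead. This replacement occurs at most once, and $\mathrm{TV}(\pi_s,\pi_s^R)\le\eta$ at open times. The two experiments can therefore be coupled to agree with probability at least $1-\eta$. We write $\mathbb P_r$ and $\mathbb P_\infty$ for the idealized laws under $\mathsf C_r$ and $\mathsf C_\infty$. They have the following property.

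(∗) Given the run up to time $s$ and the event $\sigma=s$, the fictitious past and the subsequent run are distributed as a nominal system conditioned on its record at time $s$. Under $\mathbb P_r$ with $s<r$, this system is attacked by $\mathsf B$ from time $r$.

We claim that, on $\{\sigma\ge s\}$ and given the run up to time $s$, the future record has its nominal conditional law given $\mathcal Y_s$. Fix a finite horizon and use backward induction on $s$. If $\sigma=s$, the claim follows from (∗) and the strict stealthiness of $\mathsf B$. If $\sigma>s$, the next value is drawn from its nominal conditional law, and the induction hypothesis applies at $s+1$.

At $s=j$, the claim gives (b) with zero error in the idealized experiment. Since $\mathsf A$ is strictly stealthy, it also shows that the whole record under $\mathbb P_\infty$ has the nominal stationary ergodic law.

*Probability of success.* By (∗),
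$$\mathbb P_r\big(G,\ \sigma<r,\ \|x^a_{r+\tau}\|>\alpha\big)=\mathbb E_\infty\big[1_G1_{\{\sigma<r\}}\,g(\mathcal Y_{r-1})\big].$$
On $\{\sigma\ge r\}$, the continuations $\mathsf C_r$ and $\mathsf C_\infty$ coincide. If in addition $\|x^a_{r+\tau}\|\le\alpha$, then one of three things happens: $\sigma<r+\tau$; or $\sigma\ge r+\tau$ and the time $r+\tau$ is open; or the record at time $r+\tau$ is not regular. Thus
$$\mathbb P_r\big(\sigma\ge r,\ \|x^a_{r+\tau}\|\le\alpha\big)\le e_r:=\mathbb P_\infty(r\le\sigma<r+\tau)+\theta^{-1}\mathbb P_\infty(\sigma=r+\tau)+\eta .$$
Combining the last two displays and using $\bar g\le1$,
$$\mathbb P_r\big(G,\ \|x^a_{r+\tau}\|>\alpha\big)\ge\bar g\,\mathbb P(G)+\mathbb E_\infty\big[1_G1_{\{\sigma<r\}}\big(g(\mathcal Y_{r-1})-\bar g\big)\big]-e_r.\tag{11}$$

Average (11) over $r=j+1,\dots,j+N$. The average of $e_r$ is at most $(\tau+\theta^{-1})/N+\eta$. The average of the middle term is at least $-\delta_N$, where
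$$\delta_N=\mathbb E_{\mathbf P}\max_{1\le k\le N}\Big|\frac1N\sum_{r=j+k}^{j+N}\big(g(\mathcal Y_{r-1})-\bar g\big)\Big|.$$
By stationarity, $\delta_N$ does not depend on $j$. By Birkhoff's theorem and bounded convergence, $\delta_N\to0$.

Fix $N$ with $\delta_N+(\tau+\theta^{-1})/N\le\eta$, and put $\ell=N+\tau$. This choice does not depend on $\mathsf A$, $j$ or $G$. For some $r\in(j,j+N]$,
$$\mathbb P_r\big(G,\ \|x^a_{r+\tau}\|>\alpha\big)\ge\bar g\,\mathbb P(G)-2\eta\ge c(\alpha)\,\mathbb P(G)-3\eta .$$

Let $\tilde{\mathsf A}$ follow $\mathsf C_r$ on $G$ and $\mathsf A$ outside $G$, and put $t=r+\tau$. Passing from the idealized experiment to the real one changes each expectation by at most $\eta$. This proves (a) and (b). ∎
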